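# Carrier Pigeons with a Hop Limit: For $h\ge 20$ Hops, the Ratio $2-2/h$ Is Achievable and, under Unique Games, Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A carrier pigeon flies once, and only home. Bentert, Kutten, Melnyk, Milentijević and Schmid ask how few pigeons can serve a given demand graph when a message may take one, two, or arbitrarily many flights. They give a 2-approximation for the last two cases.

We ask how approximability depends on a general hop limit $h$. We show that a simple local search is a $(2-2/h)$-approximation for every $h\ge20$. Assuming the Unique Games Conjecture, every smaller constant ratio is NP-hard for every fixed $h\ge3$. Under this conjecture and $\mathrm P\ne\mathrm{NP}$, the approximation threshold for every fixed $h\ge20$ is therefore exactly $2-2/h$. For $4\le h\le19$ we obtain a ratio of at most $21/11$, which does not match the hardness bound. The main tool is a new lower bound on the number of pigeons, proved by counting the components of an $h$-layer copy of a schedule.

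## 1 Introduction

Every Internet packet carries a hop limit, and packets sent by pigeon have particular need of one. At each relay, the message must be untied from one bird and tied to another, usually without the cooperation of either.

Bentert et al. [1] recently began the algorithmic study of such networks. Given who must write to whom, one schedules as few single-use flights as possible. They consider hop limits $1$, $2$ and $\infty$. The first case is trivial, and they prove the other two NP-hard. For both, routing all mail through a *coordinator* gives a 2-approximation.¹

The same algorithm is a 2-approximation for every hop limit $h\ge2$. It is natural to ask whether it is the best one can do when $h$ is large but finite. We show that a finite limit lowers the achievable ratio, and for $h\ge20$ we determine by how much.

**Our Contributions.** We give an $O(n^6)$-time algorithm with ratio $2-2/h$ for all $h\ge20$. We also show that this ratio cannot be improved for any fixed such $h$, assuming the Unique Games Conjecture (UGC) [5] and $\mathrm P\neq\mathrm{NP}$. Table 1 lists the results.

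| Hop limit | Approximation ratio | Smaller constants are NP-hard, assuming UGC (Theorem 3) |
|---|---|---|
| $h=3$ | $2$ [1] | $4/3$ |
| $h=4,5$ | $21/11$ (Theorem 2) | $2-2/h$ |
| $6\le h\le19$ | $19/10$ (Theorem 2) | $2-2/h$ |
| $h\ge20$ | $2-2/h$ (Theorem 2) | $2-2/h$ |
| unlimited | $2$ [1] | $2$ |

*Table 1: Upper and lower bounds. They match in the last two rows.*

The threshold has a simple explanation. A round trip from the coordinator through $h-1$ nodes takes $h$ pigeons, while serving these nodes individually takes $2(h-1)$. The hardness proof shows that such round trips can be hidden from efficient algorithms.

The harder direction is to show that nothing cheaper can be hidden. Our algorithm finds a locally optimal acyclic set of nodes and serves it by round trips. We prove that if *any* schedule beats the coordinator by more than a factor $2-2/h$, then *every* local optimum is large enough to make up the difference (Theorem 1).

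**Further Related Work.** All-to-all demand is the one-way gossip problem, which needs $2n-2$ messages [9]. For arbitrary demand and no hop limit, Bellitto et al. [2] independently studied the problem of [1]; the equivalence is noted in [3]. They show that the optimum is determined by a minimum directed feedback vertex set. Our schedule combines their topological-order construction with the coordinator of [1].

Our reduction starts from Svensson's UGC-hardness of directed feedback vertex set [4]. The last row of Table 1 is a direct consequence of [2] and [4]. A recent preprint announces a proof of the UGC [6]. We do not rely on it and keep the assumption explicit.

Local search with bounded swaps, analyzed through a Hall-type condition, is familiar from the work of Hurkens and Schrijver on set packing [7]. Layered graphs are a standard way to model hop limits [8]. Pairwise spanners [10] also serve demand pairs by short paths, but they use edges of a given host graph and have no notion of time. We know of no earlier approximation results specific to pigeon post with a finite limit $h\ge3$.

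¹ Theorem 3 of [1] states a sharper bound, in which a coordinator saves as many pigeons as its degree. A coordinator saves at most two, as the complete demand graph shows, so we quote only the factor 2.

## 2 Model

The *demand graph* $G=(V,E)$ is a loopless digraph on $n$ nodes. Let $S$ be the set of nodes with an outgoing demand, let $D$ be the set of nodes with an incoming demand, and let $T=S\cap D$. For $X\subseteq V$, the sets $N^+(X)$ and $N^-(X)$ consist of the out-neighbors and in-neighbors in $G$ of nodes of $X$. The set $X$ is *acyclic* if $G[X]$ has no directed cycle.

A *schedule* is a sequence of *flights* $u\to v$ between distinct nodes, each using one pigeon of unlimited capacity. Simultaneous flights can be ordered arbitrarily, so a sequence loses no generality. A *route* is a nonempty subsequence in which each flight starts where the previous one ended.

A schedule is *$h$-feasible* if every demand $(u,v)\in E$ has a route from $u$ to $v$ with at most $h$ flights. The problem $h$-HOP asks for an $h$-feasible schedule with the minimum number $\mathrm{OPT}_h(G)$ of flights. The variants of [1] are $h=1$, $h=2$ and $h=\infty$ (MULTIHOP).

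To *merge* a node $x$ into a node $z$, replace $x$ by $z$ in every flight and discard the flights $z\to z$. This preserves all routes between distinct nodes other than $x$ and lengthens none of them. A demand $(x,y)$ is *isolated* if no other demand involves $x$ or $y$.

Finally, an acyclic set $A\subseteq T$ is *saturated* if every acyclic set $X\subseteq T\setminus A$ with $|X|\le4$ satisfies
$$|A\cap N^+(X)|\ge|X|\qquad\text{and}\qquad|A\cap N^-(X)|\ge|X|.$$

## 3 Theoretical Results

We first prove the lower bound, then turn it into an algorithm, and finally prove hardness.

### 3.1 Lower Bound on the Number of Pigeons

Every schedule needs at least $(|S|+|D|)/2$ flights, since each node of $S$ must send a pigeon and each node of $D$ must receive one. The next theorem improves on this whenever some saturated set is small.

**Theorem 1.** *Let $h\ge6$, let $G$ have no isolated demand, and let $A$ be saturated. If an $h$-feasible schedule has $m$ flights, then*
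$$|S|+|D|\le\Big(2-\frac2h\Big)m+\Big(\frac12+\frac8h\Big)|A|.$$

Throughout this subsection, fix $h$, $G$, $A$ and the schedule. The assumptions are preserved if we reverse all demands, all flights and the order of time. Hence every definition and statement below has a *mirror image*, which we use freely.

A *relay* is a node of $T\setminus A$ at which all arrivals precede all departures. Let $R$ be the set of relays.

A flight is *useful* if it lies on a route, of any length, that starts and ends in $A$. Otherwise it is *useless*. Let $I$ be the directed multigraph whose arcs are the useful flights and whose nodes are their endpoints together with all of $A$. From now on, degrees and distances of nodes refer to $I$, ignoring time. We use the following notation.

- $\Gamma(X)$ is the set of nodes of $A$ at distance at most $h$ from some node of $X$.
- $Z$ is the set of nodes of $V(I)\setminus(A\cup R)$ that have in-degree $1$ or out-degree $1$.
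- $d$ is the number of nodes of $A$ of in-degree $0$ plus the number of nodes of $A$ of out-degree $0$.
- $\chi=h\,|V(I)|-(h-1)\,|E(I)|$.

**Lemma 1.**

1. *Every node of $V(I)\setminus A$ has positive in-degree and positive out-degree.*
2. *$R\subseteq V(I)$, and $|\Gamma(X)|\ge\min(|X|,4)$ for every $X\subseteq R$.*
3. *Every node of $Z\cap T$ is an endpoint of a useless flight.*

*Proof.* (1) Such a node is an inner node of a route that starts and ends in $A$.

(2) Let $(u,v)$ be a demand between relays. Its route leaves $u$ no earlier than the first departure from $u$, and it arrives before the first departure from $v$. The times of first departure thus increase along demands, so $R$ is acyclic. By saturation, $|A\cap N^+(X)|\ge\min(|X|,4)$ for all $X\subseteq R$.

Saturation also gives every relay $v$ an in-neighbor $a\in A$. Let $b\in A$ be any out-neighbor of $v$. Since $v$ is a relay, a route from $a$ to $v$ can be followed by any route from $v$ to $b$. In particular, the route of at most $h$ flights that serves $(v,b)$ consists of useful flights. Hence $v\in V(I)$ and $A\cap N^+(X)\subseteq\Gamma(X)$.

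(3) Let $z\in Z\cap T$. By symmetry, assume that $z$ has out-degree $1$. Suppose that all flights at $z$ are useful. Since $z\notin A$, every arrival at $z$ is followed by a departure, and there is only one departure. Then $z$ is a relay, a contradiction. ∎

The next lemma accounts for the useless flights.

**Lemma 2.** $\;h(|S|+|D|)-2(h-1)m\le2\chi-(h-2)d-2|Z|$.

*Proof.* Let $c(v)\in\{0,1,2\}$ be the number of the sets $S,D$ that contain $v$. Then $v$ is an endpoint of at least $c(v)$ flights. Call $v$ *tight* if $v\notin V(I)$ and $v$ is an endpoint of exactly $c(v)$ flights.

We claim that no flight $x\to y$ joins two tight nodes. Otherwise $x\in S$ and $y\in D$, and this flight is the only departure from $x$ and the only arrival at $y$. Since $y\notin A\cup R$, no flight leaves $y$ after this one. Therefore $y$ is the only out-neighbor of $x$ in $G$. If $x\in T$, saturation would give $x$ an out-neighbor in $A$, but $y\notin A$. So $x\notin D$. By symmetry, $x$ is the only in-neighbor of $y$, and $y\notin S$. Thus $(x,y)$ is an isolated demand, a contradiction.

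Let $m_0=m-|E(I)|$ be the number of useless flights. The lemma is equivalent to
$$\sum_{v\in V}h\,c(v)+(h-2)d+2|Z|\le2h\,|V(I)|+2(h-1)m_0. \tag{1}$$
Give $2h$ coins to each node of $I$. Let each useless flight give $h$ coins to a tight endpoint and $h-2$ coins to each endpoint that is not tight. By the claim, the total is at most the right side of (1). The coins pay for the left side as follows.

- A tight node receives exactly $h\,c(v)$.
- Any other node outside $I$ receives at least $(h-2)(c(v)+1)\ge h\,c(v)$, as $h\ge6$.
- A node of $I$ pays $h\,c(v)$ from its $2h$ coins.
- A node of $A$ with in-degree $0$ lies in $D$, so it has a useless arrival. This provides an extra $h-2$ coins. The same holds for out-degree $0$ and a useless departure.
- A node of $Z$ has at least $2$ coins left. Either $c(v)\le1$, or Lemma 1(3) applies. ∎

It remains to bound $\chi$. Let $L$ be the *layered graph* on $V(I)\times\{0,\dots,h-1\}$. It has an arc $(u,i)\to(v,i+1)$ for each arc $u\to v$ of $I$ and each $0\le i\le h-2$. We speak of *nodes* of $I$ and *vertices* of $L$. Components, trees, leaves and paths of $L$ refer to the underlying undirected multigraph, unless a path is called directed.

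The point of the construction is that
$$\chi=|V(L)|-|E(L)|=\sum_C\chi(C),\qquad\text{where }\chi(C)=|V(C)|-|E(C)|$$
and $C$ ranges over the components of $L$. A tree contributes $1$, and any other component contributes at most $0$.

The vertices $(a,i)$ with $a\in A$ are *marked*. A marked vertex is *outer* if $i\in\{0,h-1\}$. There are $2|A|$ outer vertices and $(h-2)|A|$ other marked vertices.

A route may have $h$ flights, whereas a directed path of $L$ has at most $h-1$ arcs. The following notion deals with this last hop. An *out-fork* is a relay $v$ of out-degree $1$ such that $\Gamma(\{v\})$ has at least two nodes, all at distance exactly $h$ from $v$. An *in-fork* is the mirror image.

A component of $L$ is *forked* if it contains $(v,0)$ for an out-fork $v$, or $(v,h-1)$ for an in-fork $v$. It is *plain* if it is a tree, has no outer vertex, and is not forked. Let $p$ be the number of plain components.

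**Lemma 3.** $\;\chi\le2|A|+p$.

*Proof.* Choose one fork for each forked component. We associate with it a path of $L$ between two outer vertices.

For an out-fork $v$, take shortest paths $u_0,\dots,u_h$ and $u'_0,\dots,u'_h$ in $I$ from $v$ to distinct nodes $b,b'\in A$. Let $j$ be the largest index with $u_j=u'_j$. Then $1\le j\le h-1$, because $v$ has out-degree $1$ and $b\ne b'$. The vertices $(u_i,i-1)$ and $(u'_i,i-1)$ for $j\le i\le h$ form a path from $(b,h-1)$ to $(b',h-1)$ with at least two arcs.

The inner vertices of this path are unmarked. Moved up by one layer, they lie in the component of $(v,0)$. Consequently, the paths of different chosen out-forks share no inner vertex, and hence no arc.

The chosen in-forks give mirror-image paths, whose only marked vertices are their endpoints in layer $0$. It follows that the first and last arcs of any of these paths, of either kind, lie on none of the other paths.

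Consider a component $C$ that contains $o\ge1$ outer vertices and $f$ of the paths. View these paths as the edges of a multigraph on the $o$ outer vertices, and take a spanning forest of it. At least $f-o+1$ paths are outside the forest. Delete the first arc of each of them from $C$. The endpoints of a deleted arc remain connected through the rest of its path and the paths of the forest. So $C$ stays connected, which gives $\chi(C)\le o-f$.

Summing, the components with outer vertices contribute at most $2|A|-F$ to $\chi$, where $F$ is the number of forked components. Every other component with a positive contribution is a forked tree or is plain. These contribute at most $F+p$. ∎

We count the plain components by finding two *ends* in each. Say that a relay $v$ *drains to* $(a,i)$, where $a\in A$ and $1\le i\le h$, if
$$\operatorname{dist}(v,a)=i\qquad\text{and}\qquad\operatorname{dist}(a,b)\le h-i\ \text{ for all }b\in\Gamma(\{v\}).$$
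If $v$ drains to $(a,h)$, then $\Gamma(\{v\})=\{a\}$. Lemma 1(2) therefore implies:

$$\text{for each }a\in A,\text{ at most one relay drains to }(a,h). \tag{2}$$

A *lower end* of a plain component $C$ is any of the following.

- **Type 1:** a marked vertex $(a,i)$ of $C$ such that $a$ has in-degree $0$.
- **Type 2:** a vertex $(z,0)$ of $C$ with $z\in Z$.
- **Type 3:** a pair $(a,i)$ such that some relay $v$ with $(v,0)\in C$ drains to $(a,i)$.

*Upper ends* are the mirror images, and we regard them as distinct from lower ends. No end belongs to two components. For type 3 with $i<h$, this is because $(a,i)$ is a vertex of $C$. For $i=h$, it follows from (2).

**Lemma 4.** *Every plain component $C$ has at least two ends.*

*Proof.* By Lemma 1(1), no unmarked vertex is isolated. Moreover, an unmarked leaf is either $(v,0)$ with $v$ of out-degree $1$, or $(v,h-1)$ with $v$ of in-degree $1$. In both cases $v\in R\cup Z$.

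Call an unmarked leaf of $C$ *free* if no directed path joins it to a marked vertex in either direction. Every free leaf yields an end. By symmetry, let the leaf be $(v,0)$. If $v\in Z$, it is an end of type 2. If $v\in R$, then no node of $A$ is within distance $h-1$ of $v$. The set $\Gamma(\{v\})$ is nonempty by Lemma 1(2), and it is a single node $a$ because $C$ is not forked. So $v$ drains to $(a,h)$.

By (2), distinct free leaves yield distinct ends. If $C$ has no marked vertex, it has two free leaves and we are done.

Otherwise, let $C_A$ be the smallest subtree containing all marked vertices of $C$. A marked vertex is *open below* if no arc of $C_A$ enters it, and *open above* if no arc of $C_A$ leaves it. There are two distinct pairs consisting of a marked vertex and a side on which it is open. Indeed, either $C_A$ is a single vertex, which is open on both sides, or it has two leaves, which are marked. We derive one end from each pair.

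By symmetry, let $x=(a,i)$ be open below. As $C$ is plain, $1\le i\le h-2$. If $a$ has in-degree $0$, then $x$ is a lower end of type 1. Otherwise, take an arc $y\to x$ of $L$, and let $Q$ be the subtree on the side of $y$ when this arc is removed from $C$. The arc is not in $C_A$, so $Q$ has no marked vertex. We distinguish two cases.

*Case 1: some arc $e$ of $Q$ points away from $x$.* Take a leaf of $C$ beyond $e$. Its path to any marked vertex uses both $e$ and $y\to x$, and these have opposite orientations along the path. The leaf is therefore free and yields an end.

*Case 2: all arcs of $Q$ point toward $x$.* Then every vertex of $Q$ lies below layer $i$ and has exactly one outgoing arc in $L$. By Lemma 1(1), we can walk backward from $y$ to a vertex $(v,0)$ of $Q$. The node $v$ has out-degree $1$ and is not in $A$, so $v\in R\cup Z$. If $v\in Z$, we have a lower end of type 2.

Suppose $v\in R$. The first $i$ steps of any walk from $v$ in $I$ are forced, and they meet $A$ for the first time at $a$. Hence $v$ drains to $(a,i)$, and $x$ is a lower end of type 3.

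In every case, the end we obtain is either $x$ itself, taken on its open side, or comes from a vertex of $Q$ as an end of type 2 or of type 3 with distance $h$. The subtrees $Q$ of the two pairs are disjoint, so by (2) the two ends are distinct. ∎

**Lemma 5.** $\;2p\le(h-2)d+2|Z|+(h/2+4)|A|$.

*Proof.* Select two ends of each plain component. Plain components have no outer vertices, so at most $(h-2)d$ selected ends have type 1. At most $2|Z|$ have type 2. Let $N$ be the number of selected ends of type 3.

Define the *weight* of a selected end as the number of marked vertices in its component. Each marked vertex that is not outer is counted for at most two selected ends, so the total weight is at most $2(h-2)|A|$.

Fix $a\in A$. Let $(a,i_1),\dots,(a,i_r)$, with $i_1>\dots>i_r$, be the selected lower ends of type 3 with first coordinate $a$. Let $C_j$ be the component of the $j$-th end, and let $v_j$ be a relay with $(v_j,0)\in C_j$ that drains to it. These relays are distinct, since their distances to $a$ differ.

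Let $j\ge2$. Then $i_j\le h-1$, so $C_j$ contains the vertex $(a,i_j)$. By Lemma 1(2), the set $\Gamma(\{v_1,\dots,v_{j-1}\})$ has at least $\min(j-1,4)$ nodes. Each such node $b$ satisfies
$$\operatorname{dist}(a,b)\le h-i_{j-1}\le h-1-i_j.$$
So $C_j$ contains the marked vertex $(b,\,i_j+\operatorname{dist}(a,b))$.

The $j$-th end thus has weight at least $\min(j-1,4)$, and the $r$ ends together have weight at least $4r-10$. The same holds for upper ends. Summing over all $a\in A$ and both sides gives
$$4N-20|A|\le2(h-2)|A|,$$
that is, $N\le(h/2+4)|A|$. ∎

*Proof of Theorem 1.* Lemmas 2, 3 and 5 give
$$h(|S|+|D|)-2(h-1)m\le4|A|+2p-(h-2)d-2|Z|\le\Big(\frac h2+8\Big)|A|.$$
Dividing by $h$ proves the theorem. ∎

### 3.2 $h$-HOP Solution

Theorem 1 limits the loss of the coordinator algorithm in terms of any saturated set. Algorithm 1 recovers this loss by serving such a set with round trips.

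> **Algorithm 1: Round-Trip Algorithm** (for $h\ge4$, with $k=\lfloor h/2\rfloor$)
>
> 1. Serve each isolated demand by a direct flight and remove it from $G$. Stop if no demand remains. Below, $S$, $D$ and $T$ refer to the remaining graph.
>
> *Offline Planning Phase*
>
> 2. Set $A\gets\emptyset$.
> 3. While there are an acyclic $X\subseteq T\setminus A$ with $|X|\le4$ and a set $Y\in\{A\cap N^+(X),\,A\cap N^-(X)\}$ with $|Y|<|X|$, set $A\gets(A\setminus Y)\cup X$.
> 4. Cut a topological order of $G[A]$ into $\lceil|A|/k\rceil$ consecutive blocks of at most $k$ nodes.
>
> *Flight Scheduling Phase* (with an auxiliary coordinator $K$)
>
> 5. Fly $s\to K$ for every $s\in S\setminus A$.
> 6. For each block $(a_1,\dots,a_j)$ in order, fly $K\to a_1\to\dots\to a_j\to K$.
> 7. Fly $K\to t$ for every $t\in D\setminus A$.
> 8. Merge $K$ into a node with which it shares a flight.

**Theorem 2.** *For every $h\ge4$, Algorithm 1 computes an $h$-feasible schedule in $O(n^6)$ time. It uses at most $\rho_h\cdot\mathrm{OPT}_h(G)$ pigeons, where*
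$$\rho_h=\begin{cases}21/11&\text{if }h\in\{4,5\},\\ 19/10&\text{if }6\le h\le19,\\ 2-2/h&\text{if }h\ge20.\end{cases}$$

*Proof.* In line 3, the sets $X$ and $A\setminus Y$ are acyclic, and all demands between them point in the same direction. So $A$ stays acyclic, and it is saturated when the loop ends. Each iteration enlarges $A$ and examines $O(n^4)$ sets in $O(n)$ time each. This gives the running time.

For feasibility, consider a demand $(u,v)$ that is not isolated. If $u$ and $v$ are in the same block, then $u$ comes first and their round trip serves the demand. Otherwise, $u$ reaches $K$ with at most $k$ flights, in line 5 or on its own round trip. Likewise, $v$ is reached from $K$ with at most $k$ flights, in line 7 or on its own round trip. The first route ends before the second begins, by the order of the lines and the topological order. Together they have at most $2k\le h$ flights, and line 8 preserves this.

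Next, deleting an isolated demand $(x,y)$ lowers the optimum by at least one. To see this, take a flight $x\to z$ of an optimal schedule and merge $x$ into $z$. This discards a flight and keeps all other demands served. It therefore suffices to prove the ratio for nonempty demand sets without isolated demands.

Write $W=|S|+|D|$, $\sigma=1-1/k$ and $m=\mathrm{OPT}_h(G)$. Line 8 discards at least one flight, so the number of pigeons used is
$$\mathrm{ALG}\le(|S|-|A|)+\big(|A|+\lceil|A|/k\rceil\big)+(|D|-|A|)-1\le W-\sigma|A|.$$
Let $g=\max(h,6)$ and $\gamma=1/2+8/g$. An optimal schedule is also $g$-feasible, so Theorem 1 gives
$$W-\gamma|A|\le(2-2/g)\,m.$$
If $h\ge20$, then $g=h$ and $\sigma\ge9/10\ge\gamma$. Hence $\mathrm{ALG}\le(2-2/h)m$.

If $h\le19$, then $\lambda=\sigma/\gamma<1$. Using $W\le2m$, we get
$$\mathrm{ALG}\le(1-\lambda)W+\lambda(W-\gamma|A|)\le\Big(2-\frac{2\lambda}{g}\Big)m=\Big(2-\frac{4\sigma}{g+16}\Big)m.$$
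For $h\in\{4,5\}$ the factor is $21/11$. For $6\le h\le19$ we have $3\le k\le9$ and $g\le2k+1$, so
$$\frac{4\sigma}{g+16}\ge\frac{4(k-1)}{k(2k+17)}\ge\frac1{10}.$$
The last step holds because $2k^2-23k+40\le0$ for $3\le k\le9$. ∎

### 3.3 Hardness of $h$-HOP and MULTIHOP

Let $\operatorname{dfvs}(H)$ be the minimum number of nodes whose deletion makes a digraph $H$ acyclic. We use two known results.

**Fact 1** (Bellitto et al. [2, Theorem 9]). *If $G$ is weakly connected, then $\mathrm{OPT}_\infty(G)=|V(G)|-1+\operatorname{dfvs}(G)$.*

**Fact 2** (Svensson [4, Theorem 1.1]). *Assuming the UGC, for every $\delta>0$ it is NP-hard to distinguish digraphs $H$ on $\nu$ nodes with $\operatorname{dfvs}(H)\le\delta\nu$ from those with $\operatorname{dfvs}(H)\ge(1-\delta)\nu$.*

We may assume that $H$ is loopless. If more than $\delta\nu$ nodes have loops, the first case is impossible. Otherwise, deleting these nodes changes $\delta$ by at most a constant factor.

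**Theorem 3.** *Assume the UGC, and fix $h\ge3$ and $\varepsilon>0$. It is NP-hard to approximate $h$-HOP within $2-2/h-\varepsilon$, and to approximate MULTIHOP within $2-\varepsilon$. Both statements hold even for strongly connected demand graphs.*

*Proof.* Let $H$ be an instance of Fact 2. The demand graph $G$ consists of $h-1$ disjoint copies of $H$ and one further node $K$, which has a demand to and from every other node. Write $v^i$ for the $i$-th copy of a node $v$.

Suppose first that $H-F$ is acyclic for some set $F$ with $|F|\le\delta\nu$. Schedule the flights in three stages.

1. Every copy of a node of $F$ sends a pigeon to $K$.
2. For each $v\notin F$, in topological order, fly $K\to v^1\to\dots\to v^{h-1}\to K$.
3. The node $K$ sends a pigeon to every copy of a node of $F$.

Every node $u^i$ reaches $K$ with at most $h-i$ flights, and every node $v^i$ is reached from $K$ with at most $i$ flights. This serves all demands involving $K$. For a demand $(u^i,v^i)$, the first of these routes ends before the second begins, and together they have at most $h$ flights. Therefore
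$$\mathrm{OPT}_\infty(G)\le\mathrm{OPT}_h(G)\le h(\nu-|F|)+2(h-1)|F|\le(1+\delta)h\nu.$$

Suppose instead that $\operatorname{dfvs}(H)\ge(1-\delta)\nu$. Then $\operatorname{dfvs}(G)\ge(h-1)(1-\delta)\nu$, and Fact 1 gives
$$\mathrm{OPT}_h(G)\ge\mathrm{OPT}_\infty(G)\ge(2-\delta)(h-1)\nu.$$

As $\delta\to0$, the quotient of the two bounds tends to $2-2/h$. This proves the first statement. Both bounds also hold for $\mathrm{OPT}_\infty$, so choosing $h$ large proves the second. ∎

Together, Theorems 2 and 3 determine the threshold.

**Corollary 1.** *Assume the UGC and $\mathrm P\ne\mathrm{NP}$. For every fixed $h\ge20$, the problem $h$-HOP has a polynomial-time approximation algorithm with constant ratio $\rho$ if and only if $\rho\ge2-2/h$.*

## 4 Future Work

The threshold remains open for $3\le h\le19$. The number 20 comes from comparing the saving $1-1/\lfloor h/2\rfloor$ per node of $A$ with the coefficient $1/2+8/h$ in Theorem 1, and we see no reason to think that it is best possible. Some lower limit is necessary, however. For $h=2$ the formula would give ratio 1, while 2-HOP is NP-hard [1]. The case $h=3$ seems to need a new algorithm, because our round trips then visit a single node and save nothing.

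A second question concerns delivery time. Our schedules give every message few hops, but a message may wait through many round trips before it leaves. It would be interesting to know the threshold when all mail must arrive within $h$ rounds of simultaneous flights.
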